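\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\G}{\mathcal{G}}

\title{The Price of Averaging in Parallel Restarted SPIDER - Sharp Step Size Thresholds and Computation-Communication Trade-offs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
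\maketitle

\begin{abstract}
In this paper, we determine what periodic model averaging does to the SPIDER gradient estimator. In Parallel Restarted SPIDER (Sharma et al., 2019), $N$ workers replace their iterates and estimators by the network averages after every $I$ local steps, and recompute the gradient after every $K$ such rounds. We show that averaging leaves a bias which no batch size removes. For every $I\ge2$, the largest step size that guarantees convergence is of order $1/(LIK^{1/2})$ for $L$-smooth losses, and of order $1/(LIK^{1/3})$ if the losses are also convex. Above the first threshold, the method diverges on quadratics with a strongly convex average. Above the second, it can cycle forever on a convex problem in three dimensions. In particular, both convergence theorems of the original paper are false as stated. We then find the true complexity. With $R=\Omega(\epsilon^{-1})$ rounds, the best tuning takes $\Theta(M+M\epsilon^{-2}/R+NR)$ gradient evaluations, where $M=Nn$ for finite sums and $M=\sigma^2/\epsilon$ for online problems (in the original step size range). So with $O(\epsilon^{-1})$ rounds the method gains nothing from variance reduction, and no number of rounds avoids a loss of $\sqrt N$.
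\end{abstract}

\section{Introduction}
Training on data that is spread over many machines consumes two resources, local computation and communication. There is a standard way to save each of them. Recursive estimators such as SARAH and SPIDER \cite{sarah,spider} save computation by adding up gradient differences along the path of the iterate. Model averaging \cite{stich,yu} saves communication by letting the workers follow separate paths, which the server occasionally merges.

Parallel Restarted SPIDER (PR-SPIDER) \cite{pr} combines the two in the most direct way, by averaging the iterates and the estimators together. However, when a worker jumps to the average, it covers a piece of path along which nobody takes a gradient difference. We ask how much these missing pieces cost, and answer the question up to absolute constants.

\subsection{Problem}
We consider
\begin{equation}
\min_{\bx\in\R^d} f(\bx)\triangleq\frac1N\sum_{i=1}^N f_i(\bx),\qquad f_i(\bx)=\E_{\xi\sim\mathcal D_i}f_i(\bx;\xi),
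\end{equation}
with $N\ge2$ workers. In the \textbf{finite-sum case}, $\mathcal D_i$ is uniform on $n$ samples. In the \textbf{online case}, it is arbitrary. Samples are drawn independently and give unbiased gradients.

\begin{defn}\textbf{$\epsilon$-First-order stationary ($\epsilon$-FoS) point:}
Local iterates $\by_1,\dots,\by_N$ with mean $\bar\by$ form an $\epsilon$-FoS point if
\[
\G\triangleq\E\|\nabla f(\bar\by)\|^2+\frac{L^2}{N}\sum_{i=1}^N\E\|\by_i-\bar\by\|^2\le\epsilon .
\]
\end{defn}
This is the criterion of \cite{pr}, with the smoothness constant $L$ inserted so that both terms scale alike. Our negative results use only the first term.

\begin{defn}\textbf{Computation and Communication Complexity:}
A choice of algorithm parameters is \emph{valid} if, on every instance satisfying the assumptions in force, at least one iteration is an $\epsilon$-FoS point. Its computation, or incremental first-order oracle (IFO), complexity is the number of sample gradients evaluated by all workers together. Its communication complexity is the number $R$ of averaging rounds.
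\end{defn}

\subsection{Related Work}
\subsubsection{Variance Reduction}
On one machine holding all $Nn$ samples, SPIDER needs $O(Nn+\sqrt{Nn}\,\epsilon^{-1})$ IFO calls. This is optimal under mean-squared smoothness \cite{spider}, and also under individual smoothness \cite{peng}. The online rate $O(\epsilon^{-3/2})$ is optimal as well \cite{arjevani}. For convex losses, the increments of the estimator are controlled by the decrease of its squared norm \cite{sarah}. We use that observation in Section~\ref{sec:convex}.

\subsubsection{Distributed Variance Reduction Methods}
Sharma et al.\ \cite{pr} state that PR-SPIDER attains both optimal rates in $O(\epsilon^{-1})$ rounds, with any step size below $1/(8LI)$ of that order. Distributed recursive estimators have also been analyzed with gradient tracking \cite{dget,gtsarah}, with momentum \cite{stem}, and with local steps under Hessian similarity \cite{bvr,patel}. In \cite{dget,gtsarah}, each difference starts where the previous one ended. In \cite{bvr,patel}, the global estimator follows the server's iterates. Neither design skips a piece of path. To our knowledge, the effect of the skipped pieces has not been studied, and our negative results concern only the update of \cite{pr}.

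With exact gradients and a restart in every round, PR-SPIDER is drift-corrected local gradient descent, as in SCAFFOLD \cite{scaffold}; see \cite{tovmasyan} for recent sharp rates. The effect studied here is absent in that case, since it builds up between restarts.

\subsubsection{Counterexamples for First-Order Methods}
Refuting convergence by a periodic orbit is a familiar idea \cite{lessard}. Goujaud et al.\ \cite{goujaud} construct such orbits through smooth convex interpolation \cite{thg}. We follow this strategy in the convex case, and take the interpolation data from a power diagram \cite{aurenhammer}.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c|c}
\hline
 & \multicolumn{2}{c|}{Finite-sum} & \multicolumn{2}{c}{Online}\\
PR-SPIDER & Rounds & IFO & Rounds & IFO\\
\hline
Stated in \cite{pr}; correct for $I=1$ & $1/\epsilon$ & $\sqrt{Nn}/\epsilon$ & $1/\epsilon$ & $\sigma/\epsilon^{3/2}$\\
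This paper, $I\ge2$, fewest rounds & $1/\epsilon$ & $Nn/\epsilon$ & $1/\epsilon$ & $\sigma^2/\epsilon^{2}$\\
This paper, $I\ge2$, fewest IFO calls & $\sqrt n/\epsilon$ & $N\sqrt n/\epsilon$ & $\sigma/(\sqrt N\epsilon^{3/2})$ & $\sqrt N\sigma/\epsilon^{3/2}$\\
\hline
\end{tabular}
\caption{Leading orders as $\epsilon\to0$. The last two rows are matching upper and lower bounds.}
\end{table}

\subsection{Contributions}
Let $\gamma$ be the step size, $I\ge2$ the number of local steps per round, and $K$ the number of rounds per epoch.
\begin{itemize}
\item We find the largest value of $\gamma LI$ that guarantees convergence. Its order is $K^{-1/2}$ for smooth losses and $K^{-1/3}$ for smooth convex losses, whatever the batch size. For convex quadratics with exact gradients its order is $1$, so such test problems do not reveal the failure.
\item We disprove \cite[Theorems 2.4 and 3.3]{pr}, and prove their bounds under a step size condition that cannot be improved.
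\item We show that the number of restarts times the number of rounds must be $\Omega(\epsilon^{-2})$. Within the step size range of \cite{pr}, this holds for every predetermined schedule of step sizes, round lengths and partial restarts, even if all local gradients are within $\sqrt\epsilon/16$ of the global one.
\item We deduce the whole computation-communication trade-off of PR-SPIDER, for finite-sum and online problems.
\end{itemize}

\subsection{Paper Organization}
Section~\ref{sec:finite} treats finite sums, Section~\ref{sec:online} online problems, and Section~\ref{sec:convex} convex losses. Section~\ref{sec:conc} concludes. The proofs are collected in the Appendices.

\subsection{Notations and Assumptions}
A bar denotes an average over workers. For random vectors $X_1,\dots,X_N$, we write $\rms{X}^2=\frac1N\sum_i\E\|X_i\|^2$; a single vector is treated as a constant family. For a symmetric matrix $H\succeq0$, we write $\ip{\bx}{\by}_H=\bx^\top H\by$ and $\|\bx\|_H^2=\ip{\bx}{\bx}_H$. We assume throughout:
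\begin{itemize}
\item[(A1)] $\E_\xi\|\nabla f_i(\bx;\xi)-\nabla f_i(\by;\xi)\|^2\le L^2\|\bx-\by\|^2$ for all $i,\bx,\by$.
\item[(A2)] The workers share an initial point $\bx^0$, and $f(\bx^0)-\inf f\le\Delta$.
\end{itemize}
We put
\[
\eta=\gamma LI,\qquad \kappa=L\Delta/\epsilon .
\]
An instance is \emph{exact} if $f_i(\cdot\,;\xi)=f_i$ for all $i,\xi$. Such an instance is a finite sum for every $n$, and the run on it is deterministic and independent of the batch sizes. In all negative results $N$ is even, and the workers form at most two types of equal size.

\section{The Price of Averaging - Finite Sum Case}\label{sec:finite}
\subsection{The Algorithm}
Algorithm~\ref{alg} is \cite[Algorithm 1]{pr} with epoch length $m=KI$, written round by round. It has $T=Sm$ iterations and $R=SK$ rounds; counting the restarts as rounds at most doubles $R$. The last estimator $\bv_K$ of an epoch is not computed in \cite{pr}, and we use it only in the analysis. We write $\G_\tau$, $0\le\tau<T$, for the value of $\G$ at the iterates $\by^k_{i,t}$ of epoch $s$, where $\tau=sm+kI+t$ and $t<I$.

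\begin{algorithm}[h]
\caption{PR-SPIDER \cite{pr}}\label{alg}
\begin{algorithmic}[1]
\For{$s=0$ to $S-1$}
\State $\bx_0=\bx^s$, \ $\bv_0=\nabla f(\bx_0)$ \Comment{restart}
\For{$k=0$ to $K-1$}
\State $\by^k_{i,0}=\bx_k$, \ $\bw^k_{i,0}=\bv_k$ for all $i$
\For{$t=0$ to $I-1$, at each worker $i$, with a fresh batch $\mathcal B$ of size $B$}
\State $\by^k_{i,t+1}=\by^k_{i,t}-\gamma\bw^k_{i,t}$
\State $\bd^k_{i,t}=\frac1B\sum_{\xi\in\mathcal B}[\nabla f_i(\by^k_{i,t+1};\xi)-\nabla f_i(\by^k_{i,t};\xi)]$, \quad $\bw^k_{i,t+1}=\bw^k_{i,t}+\bd^k_{i,t}$
\EndFor
\State $\bx_{k+1}=\bar\by^k_I$, \ $\bv_{k+1}=\bar\bw^k_I$ \Comment{averaging}
\EndFor
\State $\bx^{s+1}=\bx_K$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{An example.}
Take the exact instance $f_1(x)=18x^2$, $f_2(x)=-17x^2$, so that $f(x)=x^2/2$ and $L=36$. Let $I=2$ and $\gamma=1/613<1/(8LI)$. A local step multiplies the two estimators by $577/613$ and $647/613$. Since $577^2+647^2=2\cdot613^2$, a round gives
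\[
v_{k+1}=v_k,\qquad x_{k+1}=x_k-\frac{1225}{613^2}\,v_k .
\]
The averaged estimator never registers that the iterate has moved. An epoch multiplies $x$ by $1-1225K/613^2$, which is below $-1$ once $K\ge614$. The averaged iterates of an epoch are $x_0(613^2-613t-1225k)/613^2$ with $t\in\{0,1\}$. The integer in parentheses is not divisible by $5$, so it is nonzero. Hence $|f'|\ge|x^0|/613^2$ at every iteration of every epoch. For $n=189728$, the parameters prescribed in \cite{pr} are $K=616$ and $B=154$. This contradicts the $O(1/T)$ bound of \cite[Theorem 2.4]{pr}.

\subsubsection*{Organization of the Proof:}
Lemma~\ref{lem:err} isolates the bias, and Lemma~\ref{lem:dis} bounds it. With the descent estimate of Lemma~\ref{lem:desc}, they give Theorem~\ref{thm:up}. Theorems~\ref{thm:div} and~\ref{thm:stall} provide two hard instances, from which the complexity follows in Theorem~\ref{thm:fs}.

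\subsection{Preliminaries}
Fix an epoch. Let $a_k=\rms{\bv_k}$ and $E_0=\E\|\bv_0-\nabla f(\bx_0)\|^2$. We have $E_0=0$ in this section, but keep the term for the online case. Define
\[
\bb^k_t=\frac1N\sum_{i=1}^N\big[\nabla f_i(\by^k_{i,t})-\nabla f_i(\bar\by^k_t)\big].
\]

\begin{lemma}[Gradient Estimate Error]\label{lem:err}
For $0\le k<K$ and $0\le t\le I$,
\begin{equation}\label{eq:err}
\bar\bw^k_t-\nabla f(\bar\by^k_t)=\be^k_t+\sum_{j<k}\bb^j_I+\bb^k_t ,
\end{equation}
where $\rms{\bb^k_t}\le L\rms{\by^k_t-\bar\by^k_t}$ and
\[
\E\|\be^k_t\|^2\le E_0+\frac1N\sum_{j<K}\sum_{\ell<I}\min\Big\{\rms{\bd^j_\ell}^2,\ \frac{\gamma^2L^2}{B}\rms{\bw^j_\ell}^2\Big\}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:prelim}.\end{proof}

The sum $\sum_{j<k}\bb^j_I$ is what \cite[Lemma 2.1]{pr} omits. The proof there uses one symbol for a local iterate before and after it is overwritten by the average. The sum vanishes if $I=1$, because the workers then agree. Otherwise it need not shrink as $B$ or $N$ grows.

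\begin{lemma}[Network Disagreements]\label{lem:dis}
If $\eta\le1/8$, then for $0\le t\le I$,
\[
\rms{\bw^k_t-\bv_k}\le2\gamma Lt\,a_k\le a_k/4,\qquad L\rms{\by^k_t-\bar\by^k_t}\le\gamma^2L^2I(I-1)\,a_k .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:prelim}.\end{proof}

\subsection{Convergence Analysis}
\begin{lemma}[Descent Lemma]\label{lem:desc}
If $\eta\le1/8$, the sum of $\G_\tau$ over an epoch is at most
\[
\frac2\gamma\E[f(\bx_0)-f(\bx_K)]-\frac{2I}5\sum_{k<K}a_k^2+\sum_{k<K}\sum_{t<I}\Big(\rms{\bar\bw^k_t-\nabla f(\bar\by^k_t)}^2+L^2\rms{\by^k_t-\bar\by^k_t}^2\Big).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:prelim}.\end{proof}

Each round contributes a bias of relative size at most $\eta^2$, and an epoch has $K$ rounds. This leads to a condition on $\eta^2K$.

\begin{theorem}[Convergence]\label{thm:up}
Suppose that
\begin{equation}\label{eq:cond}
\eta\le\frac18\qquad\text{and}\qquad\gamma^2L^2m\Big(I-1+\frac1{NB}\Big)\le\frac1{10}.
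\end{equation}
Then $\frac1T\sum_{\tau<T}\G_\tau\le2\Delta/(\gamma T)$. Condition \eqref{eq:cond} holds for every $B$ if $\eta\le1/(8\sqrt K)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:up}.\end{proof}

For $I=1$, the parameters of \cite{pr} satisfy \eqref{eq:cond}, and we recover the known rate of mini-batch SPIDER. For all other $I$, the factor $\sqrt K$ is necessary.

\begin{theorem}[Divergence]\label{thm:div}
Let $I\ge2$ and $\eta\ge102/\sqrt K$. There is an exact quadratic instance on $\R^2$, with $f$ strongly convex, on which every averaged iterate $\bar\by$ of epoch $s$ satisfies
\[
\|\nabla f(\bar\by)\|^2\ge4^s\cdot10^{-6}\min\{\eta,1\}\,L\Delta .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:div}.\end{proof}

\subsection{Communication Complexity}
One might hope to remove the bias by decreasing the step size over time, or by replacing restarts with momentum. To cover both, consider a \emph{scheduled} method with $R$ rounds. Round $k$ has its own step size $\gamma_k$, length $I_k$ and batch sizes. It begins by replacing $\bv_k$ with $(1-\lambda_k)\bv_k+\lambda_k\nabla f(\bx_k)$, where $\lambda_0=1$ and $\lambda_k\in[0,1]$. All these parameters are fixed in advance. We put $\eta_k=\gamma_kLI_k$ and $S=\sum_k\lambda_k$. Algorithm~\ref{alg} has $\lambda_k=1$ at the multiples of $K$, and $\lambda_k=0$ elsewhere.

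\begin{theorem}[Restarts versus Rounds]\label{thm:stall}
Let $\kappa\ge4$, and let $I_k\ge2$ and $\eta_k\le1/8$ for all $k$. Suppose that
\[
RS\le\kappa^2/1280\qquad\text{or}\qquad\textstyle\sum_k\eta_k\le\kappa/8 .
\]
Then there is an exact instance on $\R$, with $|f_i'-f'|\le\sqrt\epsilon/16$ everywhere, on which $|f'|^2>\epsilon$ at every averaged iterate.
\end{theorem}
\begin{proof}See Appendix~\ref{app:stall}.\end{proof}

On this instance the bias has the opposite sign to that in Theorem~\ref{thm:div}. The estimator dies out while the true gradient stays almost constant, and only a restart revives it.

\subsection{Sample Complexity}
\begin{theorem}[Trade-off]\label{thm:fs}
Let $\kappa\ge10^7$ and $M=Nn$. Every valid choice of $(\gamma,I,K,B,S)$ with $I\ge2$ has $R=\Omega(\kappa)$ and IFO complexity
\begin{equation}\label{eq:trade}
\Omega\Big(M+\frac{M\kappa^2}{R}+NR\Big).
\end{equation}
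Conversely, for every $R_0\ge\kappa$, there is a valid choice with $I=2$ and $R=\Theta(R_0)$ whose IFO complexity has this order.
\end{theorem}
\begin{proof}See Appendix~\ref{app:fs}.\end{proof}

At $R=\Theta(\kappa)$ the cost is $\Theta(Nn\kappa)$, which is that of full gradient descent. The smallest cost is $\Theta(Nn+N\sqrt n\,\kappa)$, attained at $R=\Theta(\sqrt n\,\kappa)$. Its leading term is $\sqrt N$ times the optimal one.

\section{The Price of Averaging - Online Case}\label{sec:online}
\subsection{The Algorithm and Additional Assumptions}
In \cite[Algorithm 2]{pr}, the restart sets $\bv_0$ to the average of $n_b$ sample gradients from each worker. We use the variance assumption of that paper, which also limits the heterogeneity.
\begin{itemize}
\item[(A3)] $\E_\xi\|\nabla f_i(\bx;\xi)-\nabla f(\bx)\|^2\le\sigma^2$ for all $i$ and $\bx$.
\end{itemize}

\subsection{Convergence and Complexity}
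\begin{theorem}[Convergence and Trade-off]\label{thm:on}
Assume (A1)--(A3). Under \eqref{eq:cond},
\begin{equation}\label{eq:on}
\frac1T\sum_{\tau<T}\G_\tau\le\frac{2\Delta}{\gamma T}+\frac{2\sigma^2}{Nn_b}.
\end{equation}
If $\kappa\ge4$ and $\sigma^2\ge\epsilon$, both conclusions of Theorem~\ref{thm:fs} hold with $M=\sigma^2/\epsilon$, among the choices of $(\gamma,I,K,B,S,n_b)$ with $\eta\le1/8$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:on}.\end{proof}

At $R=\Theta(\kappa)$ the cost is $\Omega(\sigma^2L\Delta/\epsilon^2)$, as for mini-batch SGD. The smallest cost is $\Theta(\sigma^2/\epsilon+N\kappa+\sqrt N\sigma L\Delta/\epsilon^{3/2})$. The parameters of \cite{pr} have $R=\Theta(\epsilon^{-1})$ and $K=\Theta(\epsilon^{-1/2})$, so $RS=O(\epsilon^{-3/2})$. The instance of Theorem~\ref{thm:stall} satisfies (A3), and therefore refutes \cite[Theorem 3.3]{pr} for small $\epsilon$.

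\section{The Price of Averaging - Convex Case}\label{sec:convex}
Both hard instances above use negative curvature at some workers. We now return to Algorithm~\ref{alg} and ask whether convexity removes the effect.

\subsection{Additional Assumptions}
\begin{itemize}
\item[(A4)] Every $f_i(\cdot\,;\xi)$ is convex and $L$-smooth.
\end{itemize}

\subsection{Convergence Analysis}
For exact quadratic instances, the step size of \cite{pr} is safe for all epoch lengths.

\begin{theorem}[Convex Quadratics]\label{thm:quad}
On exact convex quadratic instances, $\eta\le1/8$ implies $\sum_s\|\nabla f(\bx^s)\|^2\le5\Delta/(\gamma I)$ for every $K$. If $\eta\ge48$, there is such an instance on which the gradients at the averaged iterates stay bounded away from zero.
\end{theorem}
\begin{proof}See Appendix~\ref{app:quad}.\end{proof}

For general convex losses it is not safe, and a new exponent appears. Convex workers can move apart only by reducing the norm of the estimator. This limits the relative bias of an epoch to $\eta^{3/2}K^{1/2}$, in place of $\eta^2K$.

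\begin{theorem}[Convergence]\label{thm:cup}
Assume (A4), $I\ge2$ and $\eta\le1/(8K^{1/3})$. Then, for every $B$,
\[
\frac1T\sum_{\tau<T}\G_\tau\le\frac{2\Delta}{\gamma T}+\frac{\|\nabla f(\bx^0)\|^2}{4S}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:cup}.\end{proof}

\begin{theorem}[Cycling]\label{thm:cycle}
There are absolute constants $C_0,K_0$ with the following property. If $I\ge2$ and $\eta\ge C_0/K^{1/3}$, there is an exact instance in dimension at most three, satisfying (A4) and having a minimizer, on which the gradients at the averaged iterates stay bounded away from zero. If $K\ge K_0$, the run is periodic, with $\bx^{s+1}=-\bx^s$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:cycle}.\end{proof}

In the construction, a rank-one quadratic pushes the two types of workers sideways, in opposite directions. We then add a convex function whose gradient is constant along each local path, and changes only across the jumps made at averaging. The estimator cannot see this function, although it supplies enough curvature to reverse the true gradient in one epoch.

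\section{Conclusion}\label{sec:conc}
In this paper, we showed that overwriting local iterates by their average biases the SPIDER estimator, and found the resulting step size thresholds and complexities. Two local steps per round already produce the full loss. These are limits of one update rule, and the rates stated in \cite{pr} remain attainable, for instance with $I=1$. The accumulated term in \eqref{eq:err} also telescopes away if each worker starts its next difference at its own pre-averaging iterate, as in gradient tracking. Our instances with bias all use two different local functions. We have not determined the threshold for identical workers, which disagree only through sampling noise.

\begin{thebibliography}{99}\small
\bibitem{pr} P. Sharma, S. Kafle, P. Khanduri, S. Bulusu, K. Rajawat, and P. K. Varshney, ``Parallel restarted SPIDER -- Communication efficient distributed nonconvex optimization with optimal computation complexity,'' arXiv:1912.06036, 2019.
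\bibitem{sarah} L. M. Nguyen, J. Liu, K. Scheinberg, and M. Tak\'a\v c, ``SARAH: A novel method for machine learning problems using stochastic recursive gradient,'' \emph{ICML}, 2017.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' \emph{NeurIPS}, 2018.
\bibitem{stich} S. U. Stich, ``Local SGD converges fast and communicates little,'' \emph{ICLR}, 2019.
\bibitem{yu} H. Yu, S. Yang, and S. Zhu, ``Parallel restarted SGD with faster convergence and less communication,'' \emph{AAAI}, 2019.
\bibitem{peng} Y. Peng, Z. Tang, and W. Jia, ``Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness,'' arXiv:2609.00045, 2026.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, vol. 199, 2023.
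\bibitem{dget} H. Sun, S. Lu, and M. Hong, ``Improving the sample and communication complexity for decentralized non-convex optimization: Joint gradient estimation and tracking,'' \emph{ICML}, 2020.
\bibitem{gtsarah} R. Xin, U. A. Khan, and S. Kar, ``Fast decentralized nonconvex finite-sum optimization with recursive variance reduction,'' \emph{SIAM J. Optim.}, vol. 32, 2022.
\bibitem{stem} P. Khanduri, P. Sharma, H. Yang, M. Hong, J. Liu, K. Rajawat, and P. K. Varshney, ``STEM: A stochastic two-sided momentum algorithm achieving near-optimal sample and communication complexities for federated learning,'' \emph{NeurIPS}, 2021.
\bibitem{bvr} T. Murata and T. Suzuki, ``Bias-variance reduced local SGD for less heterogeneous federated learning,'' \emph{ICML}, 2021.
\bibitem{patel} K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro, ``Towards optimal communication complexity in distributed non-convex optimization,'' \emph{NeurIPS}, 2022.
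\bibitem{scaffold} S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. U. Stich, and A. T. Suresh, ``SCAFFOLD: Stochastic controlled averaging for federated learning,'' \emph{ICML}, 2020.
\bibitem{tovmasyan} Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richt\'arik, and S. U. Stich, ``SCAFFOLD under Hessian similarity: Sharp convergence rates,'' arXiv:2610.35663, 2026.
\bibitem{lessard} L. Lessard, B. Recht, and A. Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, vol. 26, 2016.
\bibitem{goujaud} B. Goujaud, A. Dieuleveut, and A. Taylor, ``Counter-examples in first-order optimization: A constructive approach,'' \emph{IEEE Control Syst. Lett.}, vol. 7, 2023.
\bibitem{thg} A. B. Taylor, J. M. Hendrickx, and F. Glineur, ``Smooth strongly convex interpolation and exact worst-case performance of first-order methods,'' \emph{Math. Program.}, vol. 161, 2017.
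\bibitem{aurenhammer} F. Aurenhammer, ``Power diagrams: Properties, algorithms and applications,'' \emph{SIAM J. Comput.}, vol. 16, 1987.
\end{thebibliography}

\appendix
\section{Finite-sum case}
\subsection{Proofs of Lemmas \ref{lem:err}--\ref{lem:desc}}\label{app:prelim}
By (A1) and Jensen's inequality, $f$ and all $f_i$ are $L$-smooth.

\begin{proof}[Proof of Lemma~\ref{lem:err}]
Given the past, $\bd^k_{i,t}$ has mean $\nabla f_i(\by^k_{i,t+1})-\nabla f_i(\by^k_{i,t})$. Let $\tilde\bd^k_{i,t}$ be its deviation from this mean. Telescoping inside round $k$ gives
\[
\bar\bw^k_t-\nabla f(\bar\by^k_t)=\bv_k-\nabla f(\bx_k)+\sum_{\ell<t}\frac1N\sum_i\tilde\bd^k_{i,\ell}+\bb^k_t .
\]
At $t=I$, the left side is $\bv_{k+1}-\nabla f(\bx_{k+1})$. Induction on $k$ gives \eqref{eq:err}, where $\be^k_t$ is $\bv_0-\nabla f(\bx_0)$ plus all terms $\tilde\bd/N$ generated so far. These summands are orthogonal in $L^2$, because the batches are fresh and independent across workers. Moreover, $\E\|\tilde\bd^j_{i,\ell}\|^2$ is at most $\E\|\bd^j_{i,\ell}\|^2$, and by (A1) it is at most $\gamma^2L^2\E\|\bw^j_{i,\ell}\|^2/B$. The bound on $\bb^k_t$ follows from smoothness and Jensen's inequality.
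\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dis}]
By (A1), $\rms{\bd^k_t}\le\gamma L\rms{\bw^k_t}$. If the first claim holds at $t$, this is at most $2\gamma La_k$, so the claim holds at $t+1$. Since the mean minimizes the mean squared distance, comparison with the common point $\bx_k-\gamma t\bv_k$ gives
\begin{equation}\label{eq:spread}
\rms{\by^k_t-\bar\by^k_t}\le\gamma\sum_{\ell<t}\rms{\bw^k_\ell-\bv_k}.
\end{equation}
The right side is at most $\gamma^2Lt(t-1)a_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:desc}]
We have $\bar\by^k_{t+1}=\bar\by^k_t-\gamma\bar\bw^k_t$. As in \cite{pr}, smoothness gives
\[
\|\nabla f(\bar\by^k_t)\|^2\le\frac2\gamma\big[f(\bar\by^k_t)-f(\bar\by^k_{t+1})\big]-(1-\gamma L)\|\bar\bw^k_t\|^2+\|\bar\bw^k_t-\nabla f(\bar\by^k_t)\|^2 .
\]
By Lemma~\ref{lem:dis}, $(1-\gamma L)\E\|\bar\bw^k_t\|^2\ge\frac78\cdot\frac9{16}a_k^2\ge\frac25a_k^2$. Take expectations, add the consensus term, and sum over the epoch.
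\end{proof}

\subsection{Proof of Theorem \ref{thm:up}}\label{app:up}
\begin{proof}
Let $V=\sum_{k<K}a_k^2$ and $\beta=\gamma^2L^2I(I-1)$. By Lemma~\ref{lem:dis}, $\rms{\bw^k_t}^2\le2a_k^2$, and the $\bb$-terms in \eqref{eq:err} have total norm at most $\beta\sum_ka_k\le\beta\sqrt{KV}$. Hence
\[
\rms{\bar\bw^k_t-\nabla f(\bar\by^k_t)}^2\le2E_0+\frac{4\gamma^2L^2I}{NB}V+2\beta^2KV .
\]
The double sum in Lemma~\ref{lem:desc} is therefore at most
\[
2mE_0+\Big(\frac{4\gamma^2L^2m}{NB}+3(\beta K)^2\Big)IV .
\]
Since $\beta K=\gamma^2L^2m(I-1)$, the bracket is at most $2/5$ by \eqref{eq:cond}. So the sum of $\G_\tau$ over the epoch is at most
\begin{equation}\label{eq:epoch}
\frac2\gamma\E[f(\bx^s)-f(\bx^{s+1})]+2mE_0 .
\end{equation}
Sum over $s$ and use $E_0=0$. The last claim holds because $\gamma^2L^2mI=\eta^2K$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:div}}\label{app:div}
\begin{proof}
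If $\gamma L\ge3$, take $f_i(\bx)=L\|\bx\|^2/2$ for all $i$, with $f(\bx^0)=\Delta$. Every step at least doubles the gradient norm. From now on, let $\gamma L<3$ and $\omega=\gamma L/2$.

\emph{One coordinate.} For $0<\theta\le\min\{\omega,1/2\}$, give the two types of workers the functions $c_\pm x^2/2$, where $1-\gamma c_\pm=(1-\theta)(1\pm\omega)$. Then $|c_\pm|\le L$, and $f$ has curvature $\theta/\gamma$. Put
\[
p_t=\frac{(1+\omega)^t+(1-\omega)^t}{2}=\sum_j\binom t{2j}\omega^{2j},\qquad W_{kI+t}=p_I^kp_t\quad(0\le t\le I).
\]
The sequence $W$ is positive and nondecreasing, and $p_t\ge1+(\gamma Lt)^2/16$ for $t\ge2$. At step $\tau$ of an epoch, the averaged estimator is $(1-\theta)^\tau W_\tau v_0$. So the gradient at the averaged iterate is
\[
(1-u_\theta(\tau))\,v_0,\qquad\text{where}\quad u_\theta(\tau)=\theta\sum_{j<\tau}(1-\theta)^jW_j .
\]

\emph{A time scale.} If $\eta\le48$, let $\tau_0=I\lceil2304/\eta^2\rceil\le4608I/\eta^2$. Then $2\tau_0\le m$, since $\eta^2K\ge9216$. If $\eta>48$, let $\tau_0=\lceil48/(\gamma L)\rceil\in[2,I]$. Then $\gamma L\tau_0\le51$, and $2\tau_0\le m$ since $\gamma Lm=\eta K\ge102$. In both cases, the bound on $p_t$ and Bernoulli's inequality give
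\[
W_{\tau_0}\ge144,\qquad48\le\gamma L\tau_0\le4608/\min\{\eta,1\}.
\]

\emph{Two coordinates.} Use $\theta_1=1/(4\tau_0)$ in the first coordinate and $\theta_2=\theta_1/6$ in the second. Both values are admissible. Let $U(\tau)=\sum_{j<\tau}W_j$. For $\tau\le2\tau_0$ and either value of $\theta$, we have $\theta U(\tau)/2\le u_\theta(\tau)\le\theta U(\tau)$. This has two consequences.

First, $u_\theta(2\tau_0)\ge144\theta_2\tau_0/2=3$. Since $u_\theta$ increases, $|1-u_\theta(\tau)|\ge2$ for $2\tau_0\le\tau\le m$. In particular, each epoch at least doubles both coordinates in absolute value.

Second, $u_{\theta_2}(\tau)\le u_{\theta_1}(\tau)/3$ for $\tau\le2\tau_0$. So at these times, either $u_{\theta_1}\ge3/2$ or $u_{\theta_2}\le1/2$. Thus at every time of the epoch, some coordinate has $|1-u_\theta|\ge1/2$.

Choose $\bx^0$ so that each coordinate contributes $\Delta/2$ to $f$. Its squared partial derivative is then $\theta\Delta/\gamma$. Throughout epoch $s$,
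\[
\|\nabla f(\bar\by)\|^2\ge4^s\,\frac{\theta_2\Delta}{4\gamma}=\frac{4^sL\Delta}{96\,\gamma L\tau_0}\ge4^s\cdot10^{-6}\min\{\eta,1\}L\Delta .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:stall}}\label{app:stall}
\begin{proof}
After dividing all functions by $L$ and rescaling $\gamma_k,\Delta,\epsilon$, we may assume $L=1$.

\emph{One round.} Fix $\gamma$ and $I\ge2$ with $\eta=\gamma I\le1/8$, and start at $x=0$ with $v=-1$. Let type B workers have constant derivative. They end at $\eta$. Let the derivative of type A workers be a constant plus the tent
\[
\psi_\ell(y)=\max\{0,\min\{y,\ell-y\}\},\qquad\ell\in[0,\eta].
\]
They follow $y_{t+1}=y_t+\gamma(1-\psi_\ell(y_t))$, with steps in $[15\gamma/16,\gamma]$. The map $\ell\mapsto(y_I+\eta)/2$ is continuous from $[0,\eta]$ to itself. Let $\ell$ be a fixed point. Then the round ends exactly at $\ell$, and all $y_t$ lie in $[0,\ell]$.

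Since $\ell-y_t\ge y_I-y_t$, we have $\psi_\ell(y_t)\ge\frac{15}{16}\gamma\min\{t,I-t\}$. Using $\lfloor I^2/4\rfloor\ge2I^2/9$, we get
\[
\ell-y_I=\frac{\eta-y_I}2=\frac\gamma2\sum_{t<I}\psi_\ell(y_t)\ge\frac{15}{32}\gamma^2\Big\lfloor\frac{I^2}4\Big\rfloor\ge\frac{\eta^2}{10}.
\]
Also $\ell-y_I\le\eta/32\le y_I$, so $\psi_\ell(y_I)=\ell-y_I$. The new estimator is therefore $-P$, where $P=1-(\ell-y_I)/2\in(0,1-\eta^2/20]$. By scaling, a round that starts with estimator $-u<0$, on a tent of width $u\ell$, advances by $u\ell$ and ends with estimator $-Pu$.

\emph{All rounds.} Let $\ell_k,P_k$ be these quantities for round $k$, and let $g=2\sqrt\epsilon$. Define
\[
u_0=1,\quad u_k=(1-\lambda_k)P_{k-1}u_{k-1}+\lambda_k\in(0,1],\qquad x_0=0,\quad x_{k+1}=x_k+gu_k\ell_k .
\]
Summing $u_k\le P_{k-1}u_{k-1}+\lambda_k$ gives $\sum_k(1-P_k)u_k\le S$. Hence $\sum_k\eta_k^2u_k^2\le20S$, and $\sum_k\eta_ku_k\le\sqrt{20RS}$. Under either hypothesis of the theorem, $\sum_k\eta_ku_k\le\kappa/8$, that is,
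\[
g\sum_k\eta_ku_k\le X\triangleq\frac\Delta{2g}.
\]
Let $\psi$ be the sum of the tents of slope $\pm1$ over the intervals $[x_k,x_{k+1}]\subset[0,X]$. Set
\[
f_A'(y)=-g+\psi(y)+(y-X)_+,\qquad f_B'(y)=-g+(y-X)_+ .
\]
Both derivatives are $1$-Lipschitz, and $f(0)-\inf f\le gX+g^2/2\le\Delta$. Since $\psi\le g/16$, we have $|f_i'-f'|\le\sqrt\epsilon/16$.

We have $f'(x_k)=-g$ for all $k$. By induction, round $k$ starts at $x_k$ with estimator $-gu_k$. Type A stays in $[x_k,x_{k+1}]$, and type B stays in $[0,X]$. On $[0,X]$ we have $|f'|\ge31g/32>\sqrt\epsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fs}}\label{app:fs}
\begin{proof}
We first show that a valid choice has $R=\Omega(\kappa)$ and $RS=\Omega(\kappa^2)$. For $\eta\le1/8$, this is Theorem~\ref{thm:stall}. For $\eta>1/8$, Theorem~\ref{thm:div} and $\kappa\ge10^7$ force $\eta\sqrt K<102$. Now give every worker the derivative $-g+L(y-X)_+$, with $g=2\sqrt\epsilon$ and $X=\Delta/(2g)$. Starting at $0$, the iterate advances by $\gamma g$ per step until it passes $X$. So validity requires $\gamma gT>X$, that is, $\eta R>\kappa/8$. Hence $R>\kappa\sqrt K/816$ and $RS=R^2/K>(\kappa/816)^2$.

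The restarts cost $SM=\Omega(M+M\kappa^2/R)$ IFO calls, and every round costs at least $N$. This proves \eqref{eq:trade}.

For the converse, take
\begin{equation}\label{eq:par}
I=2,\quad B=1,\quad K=\lfloor\min\{R_0,R_0^2/\kappa^2\}\rfloor,\quad\eta=\frac1{8\sqrt K},\quad S=\lceil32R_0/K\rceil .
\end{equation}
Then $32R_0\le R\le33R_0$, and $2\Delta/(\gamma T)=16\sqrt K\kappa\epsilon/R\le\epsilon/2$. The choice is valid by Theorem~\ref{thm:up}. Its cost is $O(SM+NR)$, with $S=O(1+\kappa^2/R_0)$.
\end{proof}

\section{Online case}
\subsection{Proof of Theorem \ref{thm:on}}\label{app:on}
\begin{proof}
By (A3), each sample gradient has variance at most $\sigma^2$. So $E_0\le\sigma^2/(Nn_b)$, and \eqref{eq:on} follows from \eqref{eq:epoch}. The upper bound on the complexity follows from \eqref{eq:par} with $n_b=\lceil4\sigma^2/(N\epsilon)\rceil$.

Now consider a valid choice with $I\ge2$ and $\eta\le1/8$. The instance of Theorem~\ref{thm:stall} satisfies (A3), so
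\begin{equation}\label{eq:nec}
\eta R>\kappa/8,\qquad R>\kappa,\qquad RS>\kappa^2/1280 .
\end{equation}
To bound $n_b$, take $f_i(x;\xi)=Lx^2/2+\xi x$, with $\xi$ uniform on $\{\pm\sigma\}$ and $f(x^0)=\Delta$. All workers coincide. Throughout epoch $s$, the estimator error equals the restart error $e_s$. The $e_s$ are independent and centered, with variance $\sigma^2/(Nn_b)$. With $q=1-\gamma L$, the gradient at iteration $\tau$ is
\[
g_\tau=q^\tau g_0-\sum_{j<\tau}\gamma Lq^{\tau-1-j}e_{\lfloor j/m\rfloor},\qquad g_0^2=2L\Delta .
\]
By validity, $\E g_\tau^2\le\epsilon$ for some $\tau<T$, and then $q^\tau\le1/2$. Let $\tau_1\le\tau$ be the least integer with $q^{\tau_1}\le1/2$. Since $\gamma L\le1/16$, we have $\tau_1\le1/(\gamma L)$. The last $\tau_1$ weights in the sum add up to at least $1/2$, and belong to at most $J=\min\{S,2+1/(\eta K)\}$ epochs. All weights are positive, so Cauchy--Schwarz gives $\epsilon\ge\sigma^2/(4JNn_b)$. The restarts therefore cost
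\[
SNn_b\ge\frac{\sigma^2}{4\epsilon}\cdot\frac SJ\ge\frac{\sigma^2}{4\epsilon}\max\Big\{1,\frac13\min\{S,\eta R\}\Big\}\ge\frac{\sigma^2}{4\epsilon}\max\Big\{1,\frac{\kappa^2}{3840R}\Big\},
\]
where the last step uses \eqref{eq:nec}. The local steps cost at least $NR$.
\end{proof}

\section{Convex case}
\subsection{Proof of Theorem \ref{thm:quad}}\label{app:quad}
\begin{proof}
Let $H_i$ be the local Hessians, $H$ their mean, and $h=\gamma I$. A round maps $(\bx,\bv)$ to $(\bx-h(\mathrm{Id}-A)\bv,\,P\bv)$, where
\[
P=\frac1N\sum_i(\mathrm{Id}-\gamma H_i)^I,\qquad A=\frac1{NI}\sum_i\sum_{t<I}\big[\mathrm{Id}-(\mathrm{Id}-\gamma H_i)^t\big].
\]
Let $\eta\le1/8$. The inequalities $tx-t^2x^2/2\le1-(1-x)^t\le tx$ on $[0,1]$ give
\[
P\succeq0,\qquad\mathrm{Id}-P\succeq\tfrac{15}{16}hH,\qquad0\preceq A\preceq\tfrac12hH .
\]
Put $\bg=\nabla f(\bx_0)$, $\bz=\sum_{k<K}P^k\bg$ and $J=\ip\bz\bg\ge\|\bg\|^2$. Since $\ip\bz{(\mathrm{Id}-P)\bz}=J-\ip\bz{P^K\bg}\le J$, we have $h\|\bz\|_H^2\le16J/15$. We also have
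\[
h\|\bg\|_H^2\le J/8,\qquad|\ip\bg{A\bz}|\le\tfrac h2\|\bg\|_H\|\bz\|_H,\qquad\|A\bz\|_H^2\le L\|A\|\ip\bz{A\bz}\le\|\bz\|_H^2/256 .
\]
As $\bx_K=\bx_0-h(\bz-A\bz)$, it follows that
\[
f(\bx_K)-f(\bx_0)=-hJ+h\ip\bg{A\bz}+\frac{h^2}2\|\bz-A\bz\|_H^2\le hJ\Big(-1+\frac1{\sqrt{30}}+\frac8{15}\cdot\frac{17^2}{16^2}\Big)\le-\frac h5\|\bg\|^2 .
\]
Summing over epochs proves the first claim.

Let $\eta\ge48$. If $\gamma L\ge3$, use $f_i(x)=Lx^2/2$ for all $i$. Otherwise, give the two types the functions $\lambda x^2/2$ and $0$, with $\lambda\in[L/4,L/3]$. All estimators of an epoch are nonnegative multiples of $v_0=\lambda x_0/2$. In the first round, the second type alone moves the average by $hv_0/2$. So $x_K=(1-u)x_0$ with $u\ge h\lambda/4\ge3$. Each averaged iterate of the epoch is $x_0$ times a polynomial in $\lambda$ with constant term $1$. Choose $\lambda$ to avoid the finitely many roots.
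\end{proof}

\subsection{Proof of Theorem \ref{thm:cup}}\label{app:cup}
\begin{proof}
Each batch average is convex and $L$-smooth. Co-coercivity gives $\ip{\bd^k_{i,t}}{-\gamma\bw^k_{i,t}}\ge\|\bd^k_{i,t}\|^2/L$. As in \cite{sarah}, this and $\gamma L\le1$ imply
\[
\|\bd^k_{i,t}\|^2\le\gamma L\big(\|\bw^k_{i,t}\|^2-\|\bw^k_{i,t+1}\|^2\big).
\]
Put $D_k=a_k^2-a_{k+1}^2$. Averaging does not increase the mean squared norm, so $\sum_{t<I}\rms{\bd^k_t}^2\le\gamma LD_k$. In particular, $a_k$ is nonincreasing. By Cauchy--Schwarz and \eqref{eq:spread},
\[
\rms{\bw^k_t-\bv_k}^2\le\eta D_k,\qquad L^2\rms{\by^k_t-\bar\by^k_t}^2\le\eta^3D_k .
\]
Let $D=\sum_kD_k=a_0^2-a_K^2$. We have $\gamma L/N\le1/32$ and $\eta^3K\le1/512$. So Lemma~\ref{lem:err} gives, for all $k<K$ and $t\le I$,
\[
\rms{\bar\bw^k_t-\nabla f(\bar\by^k_t)}^2\le2\Big(\frac{\gamma L}N+\eta^3K\Big)D\le\frac D{12}.
\]
Write $g_s=\rms{\nabla f(\bx^s)}$, so that $g_s=a_0$. The last bound at $k=K-1$, $t=I$ gives $g_{s+1}^2\le2a_K^2+D/6$. Hence $g_s^2-g_{s+1}^2\ge5D/6-a_K^2$. By Lemma~\ref{lem:desc}, the mean of $\G_\tau$ over the epoch is at most
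\[
\frac2{\gamma m}\E[f(\bx^s)-f(\bx^{s+1})]-\frac25a_K^2+\frac D{12}+\frac D{512}\le\frac2{\gamma m}\E[f(\bx^s)-f(\bx^{s+1})]+\frac{g_s^2-g_{s+1}^2}4 .
\]
Average this over $s$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cycle}}\label{app:cycle}
We use the following interpolation theorem \cite{thg}. Given finitely many triples $(\bz_j,\bg_j,\psi_j)$, there is a convex $1$-smooth $\Psi$ with $\Psi(\bz_j)=\psi_j$ and $\nabla\Psi(\bz_j)=\bg_j$ for all $j$ if and only if
\begin{equation}\label{eq:thg}
\psi_l\ge\psi_j+\ip{\bg_j}{\bz_l-\bz_j}+\tfrac12\|\bg_l-\bg_j\|^2\qquad\text{for all }j,l .
\end{equation}

\begin{proof}
Let $\Lambda$ be a large absolute constant, fixed in Step 4. Put $h=(\Lambda/K)^{1/3}$. For all large $K$, we build an $L_0$-smooth instance that cycles with step size $h/I$, where $L_0$ is absolute. This suffices. Multiplying the functions by $h/(\gamma I)$ gives the same iterates with step size $\gamma$, and the result is $L$-smooth if $\eta\ge L_0h$. Replacing $f_i(\bx)$ by $b^2f_i(\bx/b)$ for a small $b>0$ ensures (A2). For $K<K_0$ we use Theorem~\ref{thm:quad}, after taking $C_0\ge48K_0^{1/3}$.

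So let $\gamma=h/I$. Below, $c$ and $C$ are positive constants independent of $\Lambda,K,I$. The symbol $o(\cdot)$ refers to $K\to\infty$ with $\Lambda$ fixed, uniformly in $I$ and all indices.

\emph{Step 1: The form of the instance.} Let $\beta=1-1/e$, and let $H_0$ be $\mathrm{diag}(2,(2-\beta)/\beta)$ plus a large multiple of $(-\beta,1)(-\beta,1)^\top$. Since $1/e<\beta<1$, we can fix the multiple so that
\begin{equation}\label{eq:H}
H_0\succ0,\qquad H_0(1,\beta)=(2,2-\beta),\qquad\ip{(1,1)}{(1,1/e)}_{H_0}<0 .
\end{equation}
Put $\alpha=H_0^{-1}(1,-1/2)\in\R^2$. The two types of workers receive
\[
f_\pm(p,q,r)=\tfrac12(\rho q\pm r)^2+\Psi\big((p,q)\pm r\alpha\big),
\]
where $\rho\in(0,1]$, and $\Psi$ will be even, convex and $1$-smooth. Then $f_\pm$ are even, convex and $L_0$-smooth with $L_0=3+\|\alpha\|^2$. In particular, $0$ minimizes $f$.

\emph{Step 2: The run without $\Psi$.} Let $\nu=1+\rho^2$, and define
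\[
c_t=\frac{1-(1-\gamma\nu)^t}\nu=\gamma t(1+o(1)),\qquad s_t=\gamma\sum_{j<t}c_j .
\]
Since $I\ge2$, we have $ch^2\le s_I\le h^2$. Using only the quadratic terms, a round that starts at $\bx$ with $\bv=-(1,u,0)$ has
\[
\bw_{\pm,t}=\bv+\rho uc_t\,(0,\rho,\pm1),\qquad\by_{\pm,t}=\bx-\gamma t\bv-\rho us_t\,(0,\rho,\pm1).
\]
By continuity, we can choose $\rho$ with $1-\rho^2c_I=e^{-1/K}$. Then $\rho^2hK=1+o(1)$. Start at $\bx_0=(\bz_0,0)$ with $\bv_0=-(1,1,0)$. It follows that $\bv_k=-(1,u_k,0)$ and $\bx_k=(\bz_k,0)$, where
\[
u_k=e^{-k/K},\qquad\bz_{k+1}-\bz_k=\big(h,\ u_k(h-\rho^2s_I)\big).
\]
Choose $\bz_0=(p_0,q_0)$ so that $\bz_K=-\bz_0$. Then $\bz_0=-\frac{hK}2\big((1,\beta)+o(1)\big)$.

In round $k$, both types would evaluate $\Psi$ at the same points,
\[
\bz_{k,t}=\bz_k+\big(\gamma t,\ u_k(\gamma t-\rho^2s_t)\big)-\rho u_ks_t\,\alpha,\qquad0\le t\le I .
\]
Call this set $Z_k$. Its consecutive points differ by \emph{local steps} $\gamma((1,u_k)+o(1))$. It starts at $\bz_k$ and ends at $\bz_{k+1}-\delta_k\alpha$, where $\delta_k=\rho u_ks_I$. Thus averaging jumps over a gap $\delta_k\alpha$, with
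\[
c\delta\le\delta_k\le C\delta,\qquad\delta\triangleq h^{3/2}K^{-1/2}=\sqrt\Lambda/K=o(h).
\]

\emph{Step 3: A closed polygon.} For $0\le k<K$, let $\zeta_{k+1}=\bz_{k+1}-\delta_k\alpha/2$ be the midpoint of the gap. Extend to indices modulo $2K$ by $\zeta_{k+K}=-\zeta_k$ and $Z_{k+K}=-Z_k$. The edges $\be_k=\zeta_{k+1}-\zeta_k$ satisfy
\[
\be_k=h\big((1,u_k)+o(1)\big)\quad(0\le k<K),\qquad\be_{k+K}=-\be_k .
\]
Every point of $Z_k$ has the form $\zeta_k+\lambda\be_k+o(h)$ with $\lambda\in[0,1]$.

The vector $(\zeta_0+\zeta_1)/(2hK)$ tends to $-(1,\beta)/2$, and $\rho^2q_0$ tends to $-\beta/2$. By \eqref{eq:H}, a diagonal correction of size $o(1)$ turns $H_0$ into a matrix $H$ such that the vectors
\begin{equation}\label{eq:g}
\bg_k\triangleq\frac{H(\zeta_k+\zeta_{k+1})}{2hK}\qquad\text{satisfy}\qquad\bg_0=(-1,\,-1-\rho^2q_0).
\end{equation}
Let $d=d(j,k)\le K$ be the cyclic distance between indices. We need three facts, valid for large $K$.
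\begin{itemize}
\item[(F1)] $\|\zeta_j-\zeta_k\|\ge chd$.
\item[(F2)] For any fixed $d_0$, $\ip{\be_j}{\be_k}_H\ge ch^2$ whenever $d\le d_0$.
\item[(F3)] $\ip\alpha{\be_k+\be_{k+1}}_H\ge ch$ for $0\le k<K$.
\end{itemize}
For (F1), the difference is, up to sign, a sum of $d$ consecutive edges. If they lie in one half of the polygon, use the first coordinate. Otherwise the sum is, up to sign, $h[d_2(1,\bar u_2)-d_1(1,\bar u_1)]+o(hd)$. Here $d_1+d_2=d$, and $\bar u_2$ and $\bar u_1$ are the means of the first $d_2$ and the last $d_1$ of $u_0,\dots,u_{K-1}$. The two index sets are disjoint, and their means differ by $K-d/2\ge K/2$. Since $u_l-u_{l+1}\ge1/(eK)$, we get $\bar u_2-\bar u_1\ge1/(2e)$. So the inner product of the sum with $(-(\bar u_1+\bar u_2)/2,\,1)$ is at least $hd/(4e)-o(hd)$.

For (F2), two nearby edges in the same half agree up to $o(h)$. Two nearby edges in different halves are, up to a common sign and $o(h)$, equal to $h(1,1)$ and $-h(1,1/e)$. Now use \eqref{eq:H}.

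For (F3), recall that $H\alpha=(1,-1/2)+o(1)$. The sum $\be_k+\be_{k+1}$ is $2h(1,u_k)+o(h)$ if $k<K-1$, and $h(0,-\beta)+o(h)$ if $k=K-1$.

\emph{Step 4: The hidden function.} Define $\pi_k(\bz)=\ip{\bz-\zeta_k}{\bz-\zeta_{k+1}}_H$. We claim that
\begin{equation}\label{eq:power}
\pi_j(\bz)-\pi_k(\bz)\ge ch\delta\,d(j,k)^2\qquad\text{for all }j,k\text{ and }\bz\in Z_k .
\end{equation}
Note first that $\pi_k(\bz)\le o(h^2)$ on $Z_k$. By (F1), $\pi_j(\bz)\ge ch^2d^2-Ch^2d$. This proves the claim when $d$ exceeds an absolute constant $d_0$.

Suppose $2\le d\le d_0$. Up to a common sign and $o(h)$, the vectors $\bz-\zeta_j$ and $\bz-\zeta_{j+1}$ are nonnegative combinations of the edges from $\be_k$ to $\be_j$. Each contains at least one edge with coefficient $1$. By (F2), $\pi_j(\bz)\ge ch^2$, and the claim follows.

For $d=1$, by symmetry it suffices to treat the pairs $\{k,k+1\}$ with $0\le k<K$. We have
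\[
\pi_{k+1}(\bz)-\pi_k(\bz)=\ip{\zeta_{k+1}-\bz}{\be_k+\be_{k+1}}_H .
\]
For $\bz\in Z_k$, the vector $\zeta_{k+1}-\bz$ is $\delta_k\alpha/2$ plus a sum of local steps $(\be_k+o(h))/I$. For $\bz\in Z_{k+1}$, the vector $\bz-\zeta_{k+1}$ is $\delta_k\alpha/2$ plus a sum of local steps $(\be_{k+1}+o(h))/I$. By (F2), each of these steps has nonnegative $H$-inner product with $\be_k+\be_{k+1}$. By (F3), the half gap contributes at least $ch\delta$. This proves \eqref{eq:power}.

The function $\ell_k(\bz)=(\|\bz\|_H^2-\pi_k(\bz))/(2hK)$ is affine, with gradient $\bg_k$. Assign the value $\ell_k(\bz)$ and the gradient $\bg_k$ to every $\bz\in Z_k$. Condition \eqref{eq:thg} becomes
\[
\ell_k(\bz)-\ell_j(\bz)\ge\tfrac12\|\bg_k-\bg_j\|^2\qquad(\bz\in Z_k).
\]
By \eqref{eq:power}, the left side is at least $c\sqrt\Lambda\,d^2/K^2$. By \eqref{eq:g}, the right side is at most $Cd^2/K^2$. Fix $\Lambda$ with $c\sqrt\Lambda\ge C$, and then take $K$ large. The interpolation theorem gives a convex $1$-smooth $\Psi$ with $\nabla\Psi=\bg_k$ on $Z_k$. The data are symmetric, so replacing $\Psi(\bz)$ by $(\Psi(\bz)+\Psi(-\bz))/2$ keeps these properties and makes $\Psi$ even.

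\emph{Step 5: The run with $\Psi$.} By \eqref{eq:g}, $\nabla f(\bx_0)=-(1,1,0)$, so the restart produces the $\bv_0$ of Step 2. Inside each round, the term containing $\Psi$ has the same gradient at all points of a worker's path. It contributes nothing to the differences $\bd^k_{i,t}$. By induction, the epoch is exactly that of Step 2, and it ends at $-\bx_0$. Since $f_\pm$ are even, each later epoch is the negative of the one before.

Finally, an averaged iterate of round $k$ has the form $(\bar\bz,0)$, where $\bar\bz=(\bar p,\bar q)$ is within $C\delta$ of $Z_k$. The first two coordinates of $\nabla f$ there are
\[
\nabla\Psi(\bar\bz)+(0,\rho^2\bar q)=\frac{H\bar\bz}{hK}+(0,\rho^2\bar q)+o(1).
\]
Applying (F1) to $\zeta_k$ and $\zeta_{k+K}=-\zeta_k$ gives $\|\bar\bz\|\ge chK$. Taking the inner product with $\bar\bz/\|\bar\bz\|$ shows that $\|\nabla f\|\ge c$ along the whole orbit.
\end{proof}

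\end{document}
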